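\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip Under Switching Between a Grid and a Ring: All Achievable Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ gossiping nodes whose topology follows a fixed finite continuous time Markov chain (CTMC), slowed down so that its holding times are of order $h$. We ask which functions of $h$ can occur as the version age. For arbitrary topologies, we show that a node whose best and worst static ages are $f$ and $g$ has age $\Theta(\min\{h,g\})$ when $h\geq f$. Our main result is that no such formula exists below $f$. Let the network alternate between a wrap-around grid of fixed dimension $d$, whose static age is of order $F=n^{1/(d+1)}$, and a ring through the same nodes in any order. Up to constant factors, the achievable average ages on $1\leq h\leq F$ are exactly the functions $A(h)+h\log n/\log(2h)$, where $A(h)$ is nondecreasing, $A(h)/h$ is nonincreasing and $A(F)=F$. Each function is attained, for all these $h$ at once, by one explicit ring. Finally, for two rings ($d=1$), we show that all individual nodes can be made to follow any such function within a factor $O(\log n/\log\log n)$, and that this factor is optimal in the worst case.
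\end{abstract}

\section{Introduction}
Vehicles, drones and sensors often keep track of a changing source by relaying updates to one another. Their links come and go, and the same devices may be connected in very different ways at different times. A designer may know how well each connectivity pattern performs alone, and how long each one lasts. It is natural to ask how much this reveals about the freshness of information in the actual network.

Freshness is commonly measured by the age of information \cite{kaul,survey}. For gossip networks, a convenient variant is the version age, which counts the source updates that a node is missing. It is $\Theta(\log n)$ in the fully connected network \cite{yates}, $\Theta(\sqrt n)$ in the ring \cite{buyukates}, and $O(n^{1/3})$ in the square grid \cite{grid}. Maranzatto and Michelen \cite{mm} represent the age as a first passage time and, for static graphs of bounded degree, determine its order from the sizes of balls. They obtain $\Theta(n^{1/(d+1)})$ for the $d$-dimensional grid, and construct static graphs with any age exponent in $(0,1/2)$.

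Srivastava, Maranzatto and Ulukus \cite{smu1} introduced topologies that switch according to a CTMC. They show that the age is logarithmic if one state is fully connected and the CTMC rates are constant, and they simulate rates that depend on $n$. Their later work \cite{smu2} is the closest to ours. It considers two topologies with static ages $f_1=o(f_2)$ and holding times of order $h$. It states that the age is $\Theta(f_1)$ for $h=O(f_1)$, and that typical nodes have age $\Theta(f_2)$ for $h=\Omega(n\log n)$. These results suggest that the static ages and $h$ determine the order of the age.

In this work, we find how far this picture extends. We first show, for a fixed number of arbitrary topologies, that it is correct once $h$ exceeds the best static age of the node (Theorem~\ref{thm:general}). In particular, the guarantee of \cite{smu1} extends to holding times $O(\log n)$. It extends no further, unless the node has age $O(\log n)$ in every topology.

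For shorter holding times, the picture fails completely, even for the ring and grid pair simulated in \cite{smu1}. For a grid and a ring, the age obeys three elementary restrictions. Faster switching cannot hurt by more than a constant factor, slowing down by some factor costs at most that factor, and the age is $\Omega(h\log n/\log(2h))$. Our main result is that there are no other restrictions (Theorem~\ref{thm:main}). Every curve that obeys these three, and meets the static age of the grid when $h$ does, is within constants the average age for some ordering of the ring. All these networks have the same two topologies up to isomorphism. If we ask every individual node to follow the curve, a new obstruction appears. For two rings, we show that its worst-case cost is a factor $\Theta(\log n/\log\log n)$ (Theorem~\ref{thm:all}).

One consequence is that the lower bound in \cite[Thm.~1]{smu2} does not hold as stated, although its upper bound does. That two slow graphs can have a fast union is well known \cite{bc}, \cite[Example~7]{mm}. The new difficulty is to control the age from both sides, at all holding times, with a single pair of graphs. Our construction uses lanes reminiscent of skip lists \cite{pugh}, which we break at chosen intervals so that crossing a break requires a change of topology. Realization problems of a similar spirit have been studied for random walk speeds on groups \cite{bz} and for pairwise travel times in temporal graphs with one given period \cite{kmms}.

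\section{System Model}\label{sec:model}
We use the model of \cite{smu1} with unit rates. The source generates versions as a rate $1$ Poisson process, and sends its current version to each node of $\mathcal N=\{1,\ldots,n\}$ at rate $1/n$. In topology $k\in\{1,\ldots,K\}$, node $i$ sends its version to node $j$ at rate $\lambda^{(k)}_{ij}\geq0$. Every node keeps the newest version it has seen. The version age $X_i(t)$ is the number of versions by which node $i$ trails the source.

The topology follows a stationary CTMC with generator $Q/h$. Here, $Q$ is a fixed irreducible generator on $K\geq2$ states, with exit rates $q_k$ and stationary distribution $\pi$. We call $h>0$ the holding time. Given the CTMC, all transmissions are independent Poisson processes. We write
\begin{align}
v_i(h)=\lim_{t\to\infty}\E[X_i(t)],\qquad v(h)=\frac1n\sum_{i\in\mathcal N}v_i(h).
\end{align}
The static age of $i$ in topology $k$ is its limiting mean version age when topology $k$ is used forever. Let $f_i$ and $g_i$ be the smallest and the largest static age of $i$.

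As in \cite{mm}, we explore the network backward in time. Start with $S_0=\{i\}$, and add node $j$ to the set whenever a link from $j$ to a current member fires. Let $T_i$ be the first time that the source sends to a current member. Node $i$ holds the version that was current $T_i$ time units ago. Since versions are generated independently at rate $1$,
\begin{align}
v_i(h)=\E[T_i].
\end{align}
The source rates give $1\leq\E[T_i]\leq n$. From now on, time runs backward, and the topology follows the reversed CTMC. This chain is irreducible and has the same $\pi$ and the same exit rates. Additional firings can only decrease $T_i$.

The positive constants $c,C$, and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, may change from line to line. They depend only on $Q$ and on the grid dimension $d$ introduced below. We assume that $n$ is sufficiently large in terms of $Q$ and $d$.

\section{Effect of the Holding Time Under Arbitrary Topologies}\label{sec:general}
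In this section, we find restrictions that hold in every network.

\begin{theorem}\label{thm:general}
For any $K$ topologies, any node $i$ and $0<h\leq h'$,
\begin{align}
v_i(h)\leq Cv_i(h'),\qquad \frac{v_i(h')}{h'}\leq\frac{v_i(h)}{h},\label{eq:mono}
\end{align}
and
\begin{align}
c\min\{h,g_i\}\leq v_i(h)\leq C\min\{f_i+h,\,g_i\}.\label{eq:static}
\end{align}
In particular, $v_i(h)=\Theta(\min\{h,g_i\})$ for $h\geq f_i$.
\end{theorem}

The proof extends the idea in \cite{smu1} of joining together the periods spent in one state. We need one lemma.

\begin{lemma}\label{lem:occ}
From any initial state, the mean time until the CTMC has spent a total time $x$ in state $k$ is at most $C(x+h)$. From state $k$, it is at most $Cx$.
\end{lemma}

\begin{Proof}
The mean hitting time of $k$ is at most $Ch$ from any state. During $x$ units of time in $k$, the chain leaves $q_kx/h$ times on average, and each excursion has mean length at most $Ch$.
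\end{Proof}

We now prove Theorem~\ref{thm:general}.

\begin{Proof}
Sample the whole system with holding time $h'$, which we call the slow system. Let its successive phases have states $\sigma_1,\sigma_2,\ldots$ and lengths $x_1,x_2,\ldots$, and let $T'$ be its exploration time. Run a fast chain with holding time $h$, started at $\sigma_1$ and otherwise independent. Divide its time into consecutive stages, where stage $r$ ends once the fast chain has spent time $x_r$ in $\sigma_r$ during that stage. Copy all firings of phase $r$, including those of the source, onto these $x_r$ units of time. Use new Poisson processes at all other times. Given both chains, the resulting firings have the correct law for the fast system.

The fast exploration ends no later than the moment at which slow time $T'$ is copied. Let $Z$ be the number of slow jumps before $T'$. Conditioning on the slow system and using Lemma~\ref{lem:occ},
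\begin{align}
v_i(h)\leq C\,\E[T'+hZ].
\end{align}
Since $T'$ is a stopping time and the slow chain jumps at rate at most $C/h'$, we have $\E[Z]\leq C\E[T']/h'$. This proves the first inequality in \eqref{eq:mono}. For the second, speed up time in the slow system by $h'/h$. The result has mean exploration time $(h/h')v_i(h')$. It is the system with holding time $h$, with additional firings.

The copying argument also applies to a static system, viewed as one infinite phase. Copying the best topology gives $v_i(h)\leq C(f_i+h)$. Copying the topology in which the fast chain starts gives $v_i(h)\leq Cg_i$.

For the lower bound, let $k$ be a state with static age $g_i$, and let $T$ be its static exploration time. Let $\xi$ be an independent exponential variable of rate $q_k/h$, and put $\mu=\E[\min\{T,\xi\}]$. The chain starts in $k$ with probability $\pi_k$, so $v_i(h)\geq\pi_k\mu$. Also, $\PP[\xi<T]=q_k\mu/h$. On this event the explored set at time $\xi$ contains $i$, so the remaining time has conditional mean at most $g_i$. Hence, $g_i\leq\mu+g_iq_k\mu/h$, which gives $\mu\geq c\min\{h,g_i\}$.
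\end{Proof}

If one topology is fully connected, then $f_i=O(\log n)$ by \cite{yates}. In that case, \eqref{eq:static} shows that $v_i(h)=O(\log n)$ if and only if $\min\{h,g_i\}=O(\log n)$.

\section{Achievable Average Ages for a Grid and a Ring}\label{sec:main}
From now on, $K=2$. The first topology $G_1$ is the wrap-around grid $\mathbb Z_L^d$, where $d\geq1$ is fixed and $n=L^d$. The second topology $G_2$ is a ring that visits all $n$ nodes in an arbitrary order. In both, each node divides a total rate of $1$ equally among its neighbors. For $d=1$, both topologies are rings. Put
\begin{align}
F=n^{1/(d+1)},\qquad \Lambda(h)=\frac{\log n}{\log(2h)}.
\end{align}
Every node has static age $\Theta(F)$ in $G_1$ and $\Theta(\sqrt n)$ in $G_2$ \cite[Example~4]{mm}. Thus, Theorem~\ref{thm:general} gives
\begin{align}
v_i(h)=\Theta(\min\{h,\sqrt n\}),\qquad h\geq F,\label{eq:slow}
\end{align}
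for every ring. We turn to $1\leq h\leq F$, where $\Lambda(h)\geq1$.

A \emph{profile} is a function $A:[1,F]\to(0,\infty)$ such that $A(h)$ is nondecreasing, $A(h)/h$ is nonincreasing and $A(F)=F$. It may depend on $n$ in any way. Note that $h\leq A(h)\leq F$. Define
\begin{align}
\Phi_A(h)=A(h)+h\Lambda(h).
\end{align}

\begin{theorem}\label{thm:main}
The following hold with constants that depend only on $Q$ and $d$.
\begin{enumerate}
\item For every ring $G_2$, there is a profile $A$ such that $v(h)=\Theta(\Phi_A(h))$ for all $h\in[1,F]$.
\item For every profile $A$, there is a ring $G_2$ such that $v(h)=\Theta(\Phi_A(h))$ for all $h\in[1,F]$. Moreover, on this range, $v_i(h)\leq C\Phi_A(h)$ for every node, and $v_i(h)\geq c\Phi_A(h)$ for a fixed set of at least $n/2$ nodes.
\end{enumerate}
\end{theorem}

We prove this theorem through four lemmas. The first two reduce it to a deterministic problem, and the last two supply the parts of the ring.

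An \emph{$h$-move} is a walk of at most $h$ edges, all in $G_1$ or all in $G_2$. The least number of $h$-moves joining two nodes is a graph metric. Let $B_h(i,m)$ be its ball of radius $m$ around $i$. The next lemma is a switching counterpart of \cite[Thm.~1]{mm}, and its proof follows the same plan.

\begin{lemma}\label{lem:ball}
Let $h\geq1$, let $m\geq2$ be an integer, and let $b=|B_h(i,m)|$. Then,
\begin{align}
c\min\{mh,\,n/b\}\leq v_i(h)\leq C_1(mh+n/b)
\end{align}
for a constant $C_1$.
\end{lemma}

\begin{Proof}
Continue the exploration beyond $T_i$, and let $\tau_u$ be the time at which $u$ joins it. Each link has rate at least $1/(2d)$. Following one $h$-move therefore needs a mean time of at most $2dh$ in the appropriate state. By Lemma~\ref{lem:occ}, $\E[\tau_u]\leq Cmh$ for $u\in B_h(i,m)$. Let $\eta_u$ be the wait from $\tau_u$ until the source next sends to $u$. These waits are independent exponentials of mean $n$, and are independent of all the $\tau_u$. We have $T_i\leq\tau_u+\eta_u$ for every $u$. Choosing the $u\in B_h(i,m)$ with the smallest $\eta_u$ gives the upper bound.

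For the lower bound, let $q=\max\{q_1,q_2\}$ and
\begin{align}
t=\frac{\min\{mh,\,n/b\}}{8q+20}.
\end{align}
If $t<1$, we use $v_i(h)\geq1$. Suppose $t\geq1$. Every node has total incoming gossip rate $1$ in both states. So, the mean number of backward chains of $k$ successive firings that start at $i$ and end by time $t$ is $t^k/k!$. For $k=\lceil6t\rceil$, this is at most $(e/6)^6<0.01$. By Markov's inequality, there are more than $4qt/h$ switches by time $t$ with probability at most $1/4$. Outside these two events, every node of $S_t$ is reached from $i$ in at most $1+(4q+6)t/h\leq m$ moves. The source sends to $B_h(i,m)$ by time $t$ with probability at most $tb/n\leq1/20$. Hence, $\PP[T_i>t]\geq1/2$.
\end{Proof}

\begin{lemma}\label{lem:floor}
For every ring, every node $i$ and every $h\in[1,F]$, we have $v_i(h)\geq ch\Lambda(h)$.
\end{lemma}

\begin{Proof}
One move reaches at most $(2h+1)^d+2h+1\leq(6h)^d$ nodes. For $m=\lfloor\log n/(2d\log(6h))\rfloor$, this gives $|B_h(i,m)|\leq\sqrt n$. If $m\geq2$, we apply Lemma~\ref{lem:ball}, noting that $m\geq c\Lambda(h)$ and $h\Lambda(h)=O(\sqrt n)$. If $m<2$, then $\Lambda(h)=O(1)$, and \eqref{eq:static} gives $v_i(h)\geq ch$.
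\end{Proof}

In the next two lemmas, a set of consecutive integers carries two graphs. One is the \emph{path} in the natural order. The other joins consecutive entries of a \emph{list} of the same integers. An $h$-move takes at most $h$ steps in one of these graphs.

The \emph{doubling list} of $\{1,\ldots,W\}$ sorts the integers by their odd part, and puts integers with the same odd part in decreasing order. For $W=8$, it is $8,4,2,1,6,3,5,7$.

\begin{lemma}\label{lem:double}
With the doubling list, any two elements of $\{1,\ldots,W\}$ are joined by $O(1+\log W/\log(2h))$ $h$-moves, for every $h\geq1$.
\end{lemma}

\begin{Proof}
Let $k=\lfloor\log_2(2h)\rfloor$. From $x>2^k$, walk along the path to $2^k\lfloor x/2^k\rfloor$, and then take $k$ list steps to $\lfloor x/2^k\rfloor$. This uses $O(1)$ moves. After at most $(\log_2W)/k$ repetitions, $x\leq2^k$, and $O(1)$ further moves reach $1$.
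\end{Proof}

The next lemma is the main step. It builds a list on which the distance gained per move is a prescribed function of $h$. We call $\ell:[1,\infty)\to[1,\infty)$ a \emph{reach function} if $\ell(h)$ is nondecreasing, while $\ell(h)/h$ is nonincreasing and at least $1$.

\begin{lemma}\label{lem:track}
For every reach function $\ell$ and integer $D\geq8$, there is a list of $\{1,\ldots,D\}$, beginning with $1$ and ending with $D$, with the following properties for all $h\geq1$.
\begin{enumerate}
\item[(a)] The endpoints of an $h$-move differ by at most $C_0\ell(h)$, where $C_0=100$.
\item[(b)] Nodes $1$ and $D$ are joined by $O(1+D/\ell(h))$ $h$-moves.
\item[(c)] Any two nodes are joined by $O(1+D/\ell(h)+\log D/\log(2h))$ $h$-moves.
\end{enumerate}
\end{lemma}

We call a path equipped with this list a \emph{track}.

\begin{Proof}
\emph{Construction.} Let $Y\geq2$ be the power of two with $3Y\leq D-2<6Y$. Divide $\{2,\ldots,D-1\}$ into consecutive \emph{cells} $1,\ldots,Y$ of three to six nodes each. Mark three distinct nodes $a_y,b_y,r_y$ in cell $y$. Let $W=2^{J+1}$ be the smaller of $Y$ and the least power of two exceeding $\ell(1)$. Then, $2\leq W\leq2\ell(1)$. Divide the cells into \emph{blocks} of $W$ consecutive cells.

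For $0\leq j\leq J$, \emph{lane} $j$ consists of the cells whose indices are odd multiples of $2^j$. We call these cells its \emph{stops}. The lanes are disjoint, and each has a stop in every block. Let $h_j$ be the largest integer in $[1,D]$ such that
\begin{align}
2^jh_j\leq\ell(h_j).
\end{align}
It exists because $2^j\leq\ell(1)$. Let $y_1<y_2<\cdots$ be the stops of lane $j$. Divide the gaps between successive stops into runs of $h_j$ consecutive gaps, where the last run may be shorter. For a run from $y_s$ to $y_t$, form the sequence
\begin{align}
a_{y_s},a_{y_{s+1}},\ldots,a_{y_{t-1}},b_{y_t},b_{y_{t-1}},\ldots,b_{y_{s+1}}.
\end{align}
We call it a \emph{loop}, and assign it to the block containing $y_s$. It goes out along the run and comes back. Different loops share no nodes.

The list begins with node $1$. Then, for each block from left to right, it contains the $W$ nodes $r_y$ of the block in the order of the doubling list, the loops assigned to the block, and the other nodes of the block that lie in no loop. It ends with node $D$.

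An $h$-move is the same as an $\lfloor h\rfloor$-move, and $\ell(h)/2\leq\ell(\lfloor h\rfloor)\leq\ell(h)$. All three claims are trivial for $h>D$. We may therefore take $h$ to be an integer in $[1,D]$.

\emph{Proof of (a).} For a move on the path, use $h\leq\ell(h)$. Within a loop of lane $j$, at most $h$ list steps change the cell index by at most
\begin{align}
2^{j+1}\min\{h,h_j\}\leq2\ell(h).\label{eq:loop}
\end{align}
Indeed, $2^j\leq\ell(h_j)/h_j\leq\ell(h)/h$ if $h\leq h_j$, and $2^jh_j\leq\ell(h_j)\leq\ell(h)$ otherwise.

Count nodes $1$ and $D$ as part of the first and the last cell. Cut the list into \emph{pieces}, each a loop or a single entry outside the loops. The first and last entries of a piece lie within $W$ cells of its block. Consider a move forward along the list between different pieces. By \eqref{eq:loop}, its parts inside the initial and final pieces each change the cell index by at most $2\ell(h)$. Every block contributes at least $W$ entries, so the indices of the blocks of these two pieces differ by at most $1+h/W$. Thus, the end of the initial piece and the start of the final piece are at most $h+4W$ cells apart. In total, the cell index changes by at most $4\ell(h)+h+4W\leq13\ell(h)$. Cells have at most seven nodes, and (a) follows.

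\emph{Proof of (b).} Let $j\leq J$ be the largest index with $2^jh\leq\ell(h)$, so that $h\leq h_j$. We travel along lane $j$ on the outward halves of its loops. At the far end $b_y$ of a loop, we cross cell $y$ on the path to $a_y$, where the next loop begins. Any $h$ consecutive gaps meet at most two runs, so they are crossed in $O(1)$ moves.

By the choice of $j$ and $W$, either $2^{j+1}h>\ell(h)$, or $2^{j+1}=Y$ and the lane has a single stop. The lane has $Y/2^{j+1}$ stops. In both cases, any two of them are joined by $O(1+D/\ell(h))$ moves.

It remains to enter and leave the lane. The list begins with $1,r_W,r_{W/2},\ldots,r_1$, so $r_{2^j}$ is $J-j+2$ list steps from node $1$. At the other end, $r_{Y-W+2^j}$ is $J-j+1$ list steps from $r_Y$, which is at most six path steps from $D$. Both $2^j$ and $Y-W+2^j$ are stops of lane $j$. If $j<J$, then $2^{j+1}h>\ell(h)\geq\ell(1)\geq2^J$. Hence, $J-j\leq1+\log_2h$ in all cases, and these steps take $O(1)$ moves.

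\emph{Proof of (c).} Each node is $O(1)$ path steps from the node $r_y$ of its cell, and $r_y$ is $O(1)$ path steps from $r_{y+1}$. By Lemma~\ref{lem:double}, each node reaches a stop of lane $j$ in its own block in $O(1+\log D/\log(2h))$ moves. We then use the lane.
\end{Proof}

With these four lemmas, we can prove Theorem~\ref{thm:main}.

\begin{Proof}
For the first part, let $\bar v(h)=\sup_{1\leq u\leq h}v(u)$. Averaging \eqref{eq:mono} over the nodes shows that $\bar v(h)=\Theta(v(h))$. It also shows that $v(u)\leq(h'/h)v(h)$ for $h\leq u\leq h'$, so $\bar v(h)/h$ is nonincreasing. Thus, $A(h)=F\bar v(h)/\bar v(F)$ is a profile. By \eqref{eq:slow}, $\bar v(F)=\Theta(F)$, so $A(h)=\Theta(v(h))$. Lemma~\ref{lem:floor} now gives $v(h)=\Theta(\Phi_A(h))$.

\emph{Construction.} For the second part, define the reach function
\begin{align}
\ell(h)=\begin{cases}Fh/A(h),&1\leq h\leq F,\\ h,&h\geq F.\end{cases}
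\end{align}
Since $L/F\to\infty$, we can divide $\mathbb Z_L$ into intervals with between $F$ and $3F$ elements. Fix one interval $I_0$, and call $I_0\times\mathbb Z_L^{d-1}$ the \emph{core}. Divide the other nodes into \emph{rows} $I\times\{x\}$, where $I\neq I_0$ is one of the intervals and $x\in\mathbb Z_L^{d-1}$. The first node of a row is its \emph{port}. Make the rest of the row a track with reach function $\ell$.

The core is a box, so a path $w_1,w_2,\ldots$ in $G_1$ visits each of its nodes exactly once. There are at most $n/F$ ports and at least $nF/L$ core nodes. Since $F^2\geq L$, there are at least as many core nodes as ports. List the core in the order of the doubling list, and insert the $k$th port immediately after $w_k$, for every $k$. Append the lists of all tracks, and close the resulting sequence into a ring $G_2$.

\emph{Upper bound.} By Lemma~\ref{lem:track}(c), a node of a row reaches its port in $O(F/\ell(h)+\Lambda(h))$ moves. One more move reaches the core. The inserted ports at most double the list distances between core nodes, so Lemma~\ref{lem:double} joins any two core nodes in $O(\Lambda(h))$ moves. As $F/\ell(h)=A(h)/h$, we have $B_h(i,m)=\mathcal N$ for some $m=O(\Phi_A(h)/h)$. Lemma~\ref{lem:ball} gives $v_i(h)\leq C\Phi_A(h)$ for all $i$.

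\emph{Lower bound.} The \emph{depth} of a node outside the core is the least distance from one of its coordinates to an end of the interval containing that coordinate. The core, together with the nodes of depth less than $F/(16d)$, contains at most $(1/8+o(1))n$ nodes. Let $i$ be any other node.

From a node of depth greater than $C_0\ell(h)+1$, an $h$-move changes each coordinate by at most $C_0\ell(h)$. This is clear in $G_1$. For $G_2$, the node lies in a track, more than $C_0\ell(h)$ away from both of its ends. By Lemma~\ref{lem:track}(a), it is more than $h$ entries away from both ends of the list of that track. The move therefore stays in the track, where Lemma~\ref{lem:track}(a) applies.

Let $m=\lfloor F/(64dC_0\ell(h))\rfloor$, and suppose $m\geq2$. By induction, up to $m$ moves from $i$ change each coordinate by at most $F/(64d)$, and the depth stays at least $3F/(64d)>C_0\ell(h)+1$. All coordinates stay in their intervals, so
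\begin{align}
|B_h(i,m)|\leq(3F)^d=3^dn/F.
\end{align}
Lemma~\ref{lem:ball} gives $v_i(h)\geq c\min\{mh,F\}\geq cA(h)$. If $m<2$, then $A(h)=O(h)$. In both cases, Lemma~\ref{lem:floor} yields $v_i(h)\geq c\Phi_A(h)$.
\end{Proof}

\section{Prescribing the Age of Every Node}\label{sec:all}
In the construction above, nodes near the core can be much fresher than the average. In this section, we determine how closely all nodes can follow one curve when both topologies are rings.

\begin{theorem}\label{thm:all}
Let $d=1$, so that $F=\sqrt n$, and let $\kappa=\log n/\log\log n$.
\begin{enumerate}
\item For every profile $A$, there is a ring $G_2$ such that $c\Phi_A(h)/\kappa\leq v_i(h)\leq C\Phi_A(h)$ for all $i\in\mathcal N$ and $h\in[1,F]$.
\item Let $A(h)=\min\{hn^{1/4},\sqrt n\}$. If a ring $G_2$ and numbers $\alpha,\beta>0$ satisfy $\alpha\Phi_A(h)\leq v_i(h)\leq\beta\Phi_A(h)$ for all $i\in\mathcal N$ and $h\in[1,F]$, then $\beta/\alpha\geq c\kappa$.
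\end{enumerate}
\end{theorem}

We begin with the first part. We replace the core by a tree whose edges are tracks. This is analogous to the subdivided graphs of \cite[Example~3]{mm}.

\begin{Proof}
\emph{Construction.} Let $D\geq8$ be the least integer with $A(D)\leq\kappa D$. Then, $D\leq\lceil F/\kappa\rceil$, so $\Delta=\lceil F/D\rceil\geq\kappa/2$. Define
\begin{align}
\ell(h)=\begin{cases}\min\{D,\,\kappa Dh/A(h)\},&1\leq h\leq D,\\ h,&h\geq D.\end{cases}
\end{align}
Since $A(D)\leq\kappa D$, this is a reach function. Take a rooted $\Delta$-ary tree on $P=\lfloor n/(2D+3)\rfloor$ vertices, filled level by level. Divide $G_1$ into $P$ arcs, one for each tree vertex. The arc of $u$ consists, in order, of a one-node \emph{port}, a track, a \emph{hub} and a second track. The hub has one more node than $u$ has children. Ports and hubs use $3P-1$ nodes, so the track lengths can be chosen in $[D,2D]$ to give exactly $n$ nodes. All tracks have reach function $\ell$.

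To form $G_2$, start from the cyclic order of $G_1$. Replace each track by its list, and each hub by its doubling list. Then, for every $u$ and $k$, move the port of the $k$th child of $u$ to the position just after the $k$th node of the hub of $u$.

\emph{Upper bound.} Every node reaches the hub of its arc in $O(D/\ell(h)+\Lambda(h))$ moves. From a hub, we reach the parent hub through the first track and the port. By Lemmas~\ref{lem:double} and \ref{lem:track}(b), any node of a hub is joined to any node of the parent hub by
\begin{align}
O\left(1+\frac{D}{\ell(h)}+\frac{\log\Delta}{\log(2h)}\right)\label{eq:edge}
\end{align}
moves. The tree has height $O(\log n/\log\Delta)=O(\kappa)$.

Suppose $h\leq D$. Then, $D/\ell(h)=\max\{1,A(h)/(\kappa h)\}$, so any two nodes are joined by $O(\kappa+A(h)/h+\Lambda(h))$ moves. If $D=8$, then $\kappa=O(\Lambda(h))$. If $D>8$, the minimality of $D$ gives $A(h)/h\geq A(D)/D\geq A(D-1)/D\geq\kappa/2$. In both cases, Lemma~\ref{lem:ball} gives $v_i(h)\leq C\Phi_A(h)$.

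Suppose $D<h\leq F$. Then, \eqref{eq:edge} is $O(\Lambda(h))$. Every tree vertex has at least $\min\{P,\Delta^2\}$ vertices within distance five. To see this, go up three levels, or to the root if it is closer, and descend at most two levels. Each arc has at least $2D$ nodes. Thus, a ball of radius $O(\Lambda(h))$ contains at least $2D\min\{P,\Delta^2\}\geq n/D$ nodes. Lemma~\ref{lem:ball} gives $v_i(h)\leq C(h\Lambda(h)+D)\leq C\Phi_A(h)$.

\emph{Lower bound.} Group each hub with the ports of its children, and let the port of the root be a group by itself. Add to each group the track ends adjacent to it in $G_1$, and call the result a \emph{junction}. The junctions are disjoint. Each has $O(\Delta)$ nodes and meets at most $2\Delta+2$ tracks. Every edge of either ring is a path or list edge of a track, or lies within a junction.

A walk between different junctions must therefore cross a track from end to end. By Lemma~\ref{lem:track}(a), this takes at least $(D-1)/(C_0\ell(h))$ moves. For $m=\lfloor D/(4C_0\ell(h))\rfloor$, this number exceeds $2m$. So, all walks of $m$ moves from $i$, taken together, visit at most one junction, and
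\begin{align}
|B_h(i,m)|=O(\Delta D)=O(F).
\end{align}
If $h\leq D$ and $m\geq2$, Lemma~\ref{lem:ball} gives
\begin{align}
v_i(h)\geq c\min\{Dh/\ell(h),\,F\}\geq cA(h)/\kappa.
\end{align}
If $h>D$ or $m<2$, then $A(h)/\kappa=O(h)$. In every case, Lemma~\ref{lem:floor} gives $v_i(h)\geq c\Phi_A(h)/\kappa$.
\end{Proof}

We now prove the second part. If all nodes are stale at holding time $n^{1/4}$, then all balls of a certain radius are nearly as small as possible. A standard covering argument then limits the growth of larger balls, which forces a large age at holding time $1$.

\begin{Proof}
Let $H=n^{1/4}$ and $R=\beta/\alpha\geq1$. We may assume $R\leq\log n$. Both $v_i(F)$ and $\Phi_A(F)$ are $\Theta(F)$, so $\alpha\leq C$ and $\beta\geq c$. In particular, $\alpha\geq c/R$.

Let $r=\lfloor\alpha H/(8C_1)\rfloor$, which is at least $2$ for large $n$. We have $v_i(H)\geq\alpha F$ and $4C_1rH\leq\alpha F/2$. The upper bound in Lemma~\ref{lem:ball} gives
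\begin{align}
|B_H(i,4r)|\leq2C_1F/\alpha\qquad\text{for all }i.\label{eq:small}
\end{align}
Moving along $G_1$ alone gives $|B_H(i,r)|\geq r\lfloor H\rfloor\geq c\alpha F$ for all $i$.

Choose a maximal subset of $B_H(i,3r)$ whose points are more than $2r$ $H$-moves apart. The balls of radius $r$ around these points are disjoint and lie in $B_H(i,4r)$. So, there are at most $C/\alpha^2\leq M$ points, where $M=(C_2R)^2$ for a constant $C_2\geq2$. By maximality, every ball of radius $3r$ is covered by at most $M$ balls of radius $2r$. By induction on $k$, the ball $B_H(i,(k+2)r)$ is covered by at most $M^k$ balls of radius $2r$.

Take $k=\lfloor\log n/(8\log M)\rfloor$. Since $R\leq\log n$, we have $c\kappa\leq k\leq\log n$. Every $1$-move is an $H$-move, so \eqref{eq:small} gives
\begin{align}
|B_1(i,kr)|\leq|B_H(i,kr)|\leq2C_1n^{5/8}/\alpha.
\end{align}
The lower bound in Lemma~\ref{lem:ball} now yields
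\begin{align}
v_i(1)\geq c\min\{kr,\,\alpha n^{3/8}\}\geq c\alpha Hk.
\end{align}
On the other hand, $v_i(1)\leq\beta\Phi_A(1)\leq C\beta H$. Hence, $R\geq ck\geq c\kappa$.
\end{Proof}

\section{Examples}\label{sec:examples}
We first restate Theorem~\ref{thm:main} in terms of exponents.

\begin{corollary}
Fix $d\geq1$, and let $\theta_0=1/(d+1)$. For a function $\gamma:[0,\theta_0]\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item There is a sequence of rings, one for each $n=L^d$, with $v(n^\theta)=n^{\gamma(\theta)+o(1)}$ for every $\theta\in[0,\theta_0]$.
\item The function $\gamma$ is nondecreasing and $1$-Lipschitz, and $\gamma(\theta_0)=\theta_0$.
\end{enumerate}
\end{corollary}

\begin{Proof}
The conditions are necessary by \eqref{eq:mono} and \eqref{eq:slow}. If they hold, then $A(n^\theta)=n^{\gamma(\theta)}$ is a profile. Since $A\leq\Phi_A\leq CA\log n$, Theorem~\ref{thm:main} gives the rings.
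\end{Proof}

Consider the square grid, with $1\leq h\leq n^{1/3}$. One ring gives average age $\Theta(h\log n/\log(2h))$, which is the best possible order at every such $h$. A second ring gives $\Theta(n^{1/3})$ throughout, and a third gives $\Theta(n^{1/6}\sqrt h)$. For a fourth, the exponent $\gamma$ is a staircase with any prescribed number of plateaus. In all four networks, the static ages are $\Theta(n^{1/3})$ and $\Theta(n^{1/2})$. The first and third show that the lower bound $\Omega(n^{1/3})$ given by \cite[Thm.~1]{smu2} requires further assumptions.

We can also compare with the simulations in \cite{smu1}, reading the parameter that is called a rate there as the mean holding time. In each of them, $h$ is at least of the order of the best static age. Theorem~\ref{thm:general} gives $\Theta(\min\{h,g_i\})$ in this range, which agrees with all the reported scalings. The dependence on the order of the ring appears only at shorter holding times.

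\section{Conclusion}
We studied the version age as a function of the holding time of a Markov-switched topology. The static ages determine its order once the holding time exceeds the best of them. Below this point, and for holding times at least $1$, we characterized up to constants all average ages that a grid and a ring can produce. For two rings, we showed that prescribing the age of every node costs a factor $\Theta(\log n/\log\log n)$ in the worst case. We did not characterize other pairs of topologies, or chains whose states have holding times of different orders.

\begin{thebibliography}{99}
\bibitem{kaul} S.~K. Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE Infocom}, 2012.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE Jour. on Selected Areas in Communications}, 39(5):1183--1210, 2021.
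\bibitem{yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.
\bibitem{buyukates} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Jour. on Selected Areas in Information Theory}, 3(1):85--97, 2022.
\bibitem{grid} A.~Srivastava and S.~Ulukus. Age of gossip on a grid. 2023. arXiv:2307.08670.
\bibitem{mm} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.
\bibitem{smu1} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with time-varying topologies. In \emph{IEEE ISIT}, 2025. arXiv:2411.04114.
\bibitem{smu2} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Information freshness in dynamic gossip networks. 2025. arXiv:2504.18504.
\bibitem{bc} B.~Bollob\'as and F.~R.~K. Chung. The diameter of a cycle plus a random matching. \emph{SIAM Jour. on Discrete Mathematics}, 1(3):328--333, 1988.
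\bibitem{pugh} W.~Pugh. Skip lists: A probabilistic alternative to balanced trees. \emph{Communications of the ACM}, 33(6):668--676, 1990.
\bibitem{bz} J.~Brieussel and T.~Zheng. Speed of random walks, isoperimetry and compression of finitely generated groups. \emph{Annals of Mathematics}, 193(1):1--105, 2021.
\bibitem{kmms} N.~Klobas, G.~B. Mertzios, H.~Molter, and P.~G. Spirakis. Temporal graph realization from fastest paths. In \emph{SAND}, 2024.
\end{thebibliography}

\end{document}
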